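# Reduced-rank regression with many mixed outcomes: a sharp signal threshold and a computational barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-response reduced-rank regression (Luo et al., 2018) fits outcomes of different types by maximizing one likelihood under a rank constraint. We determine how far its guarantees can be improved at rank one. We assume known dispersions, small leverages and uniformly missing entries, with individually weak outcomes that far outnumber the predictors and have loadings of random sign. The profile likelihood then behaves like a spiked Gaussian matrix plus an explicit index of the skewness and kurtosis of the latent factor. When this index dominates and the true factor is diffuse, recovery has an all-or-nothing threshold, which can be polynomially larger than that of least squares. For Gaussian designs with many more than √n predictors, where n is the sample size, we find exactly where the two thresholds separate. Finally, unless NP ⊆ BPP, neither the estimator nor its degrees of freedom can be computed in polynomial time, even for complete binary outcomes drawn from the null model.

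*AMS subject classifications:* 62H25, 62J12, 68Q17

*Keywords:* Bartlett correction; Degrees of freedom; Generalized linear model; Missing data; Phase transition

## 1. Introduction

Health records and questionnaires supply long lists of measurements, indicators and counts for each subject. A combination of the predictors may affect each outcome too weakly to be noticed, yet become visible when the outcomes are pooled. Reduced-rank generalized linear models [25] are designed for such pooling.

Luo et al. [16] extended these models to mixed and incomplete outcomes under the name mRRR, building on the Gaussian theory of [6]. Suppose there are $n$ subjects, $q$ outcomes and $d$ predictors, and a fraction $\pi$ of the entries is observed. At rank one, their Theorem 1 bounds the total squared error by a multiple of $(n\vee q)\ln(d+q)/\pi$. This is informative only when the observed strength $S$ of the factor exceeds $(n\vee q)\ln(d+q)$. For Gaussian outcomes, recovery begins at the spectral threshold $S=\sqrt{dq}$ [3,5], which can be much smaller. Their Theorem 2 guarantees descent of the algorithm but not global optimality, and their discussion asks for the degrees of freedom of mRRR. For complete Gaussian data, the estimator is a singular value decomposition and its degrees of freedom have a closed-form unbiased estimate [19]. We ask which of these Gaussian properties extend to mixed outcomes.

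Earlier work does not settle this. Guionnet et al. [15] and Grant et al. [14] proved Gaussian universality for symmetric rank-one models whose latent entries range over a fixed compact set. That restriction excludes the concentrated factors that matter here. Many nuisance parameters are known to bias a profile likelihood [20,21], and this bias has been analyzed in nonlinear factor models with strong factors [9]. For a single regression, the bias of the likelihood ratio statistic is the Bartlett correction [11]; its worst case over logistic designs is studied in [7]. Overfitting of mixed data through diverging parameters is reported in [22], but the effect found below needs no divergence. Low-rank approximation with missing entries is NP-hard [13], though on adversarial data.

Our contributions, all at rank one, are as follows. The first two assume Conditions 1–3 of Section 3.

(i) We show that the mRRR profile likelihood is equivalent to a spiked Gaussian matrix plus a sum of Bartlett corrections. The formula for each correction is classical. What is new is an approximation of the maximum over a sphere of growing dimension that resolves the spectral scale.

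(ii) We lower the sufficient signal strength to order $\sqrt{dq}+qM/\pi$, where $M$ is the fourth power of the $2\to4$ norm of the projection onto the centered design. The second term cannot be removed. We obtain sharp thresholds when the bias dominates and, for Gaussian designs with $d^2\gg n$, throughout the crossover.

(iii) We show that approximating the maximized likelihood or the degrees of freedom to within $q^{1-\delta}$ is NP-hard under randomized reductions, even when the outcomes are fair coin tosses.

Section 2 defines the estimator. Sections 3 and 4 give the statistical and computational results, and Section 5 discusses their scope. Proofs are in the appendices.

## 2. The rank-one mixed-response model

Given the natural parameters $\Theta=(\theta_{ik})$, the outcomes $y_{ik}$ are independent, with density $\exp\{y\theta_{ik}-b_k(\theta_{ik})\}$ relative to a measure depending on $k$. As in the theory of [16], the dispersions are known and $\theta_{ik}$ is confined to a compact interval, here denoted $I_k$. The intercept is the only control variable. If $\Omega$ is the set of observed entries, the log-likelihood is

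$$\ell(\Theta)=\sum_{(i,k)\in\Omega}\{y_{ik}\theta_{ik}-b_k(\theta_{ik})\}.$$

Let $\mathcal L\subset\mathbb R^n$ be the column space of the centered design $X$. Write $d$ for its dimension and $\mathcal S$ for its unit sphere. The model $\Theta=\mathbf 1\beta^\top+XC$ with $r(C)\le1$ can be written as $\Theta=\mathbf 1\beta^\top+uv^\top$ with $u\in\mathcal S$. The true values are $\beta^*$, $u_*$ and $v^*$. Define the profile likelihood

$$W(u)=2\max_{\beta,v}\big\{\ell(\mathbf 1\beta^\top+uv^\top)-\ell(\mathbf 1\beta^{*\top}):\ \beta_k+u_iv_k\in I_k\text{ for all }i,k\big\}.\tag{1}$$

Any measurable maximizer $\hat u$, with its fit $\widehat\Theta$, is a rank-one mRRR estimator. It solves criterion (7) of [16] on the bounded parameter space. Their rank-penalized estimator is of this form whenever it selects rank one, whatever the tuning parameter. We measure recovery by $\rho(u)=\langle u,u_*\rangle^2$.

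Let $\sigma_k^2$, $\gamma_k$ and $\kappa_k$ be the variance, skewness and excess kurtosis of outcome $k$ at $\beta_k^*$. As a benchmark, define $\widetilde W$ and $\tilde u$ as above, but treat outcome $k$ as Gaussian with variance $\sigma_k^2$ and mean in $b_k'(I_k)$. This is weighted least squares, and it is ordinary least squares when the variances are equal.

## 3. Asymptotic analysis

All quantities may depend on $n$. The positive constants $c$ and $C$ do not, although they may change from line to line. Let $h$ be the largest diagonal entry of the projection onto the columns of $(\mathbf 1,X)$.

**Condition 1.** *Each $I_k$ has length at most $C$, and $\beta_k^*$ lies in $I_k$ at distance at least $c$ from its ends. On $I_k$, $b_k''\ge c$ and $|b_k^{(j)}|\le C$ for $2\le j\le5$.*

**Condition 2.** *The entries are observed independently with probability $\pi$, independently of the outcomes and loadings. The $|v_k^*|$ are nonrandom, and their signs are independent and fair.*

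**Condition 3.** *We have $d\to\infty$ and, for some $\epsilon$ with $\epsilon\ln(nq)\to0$,*

$$h/\pi\le\epsilon^3,\qquad d/q\le\epsilon^4,\qquad \max_k\pi v_k^{*2}\le\epsilon^2.$$

Condition 1 covers the Gaussian, Bernoulli, Poisson and gamma families. Condition 3 requires only logarithmic smallness of the leverages, of $d/q$ and of each outcome's signal.

Put $m_j(u)=\sum_iu_i^j$ and

$$S=\pi\sum_k\sigma_k^2v_k^{*2},\qquad M=\max_{u\in\mathcal S}m_4(u),\qquad A=qM/\pi.$$

Then $m_3(u)^2\le m_4(u)$ and $\max\{1/n,(d/n)^2\}\le M\le h$. The outcome types enter through the index

$$B(u)=\frac1\pi\sum_{k=1}^q\left[\frac{5\gamma_k^2}{12}\Big\{m_3(u)^2+\frac4n\Big\}-\frac{\kappa_k}4\Big\{m_4(u)+\frac3n\Big\}\right].\tag{2}$$

It vanishes for Gaussian outcomes, and $|B(u)|\le CA$ in general. Write $B_{\max}=\max_{\mathcal S}B(u)$.

Let $G$ be drawn from the Gaussian orthogonal ensemble on $\mathcal L$, scaled so that $\langle u,Gu\rangle$ has covariance function $2\langle u,u'\rangle^2$. For a nonrandom $f:\mathcal S\to[-\infty,\infty)$ with finite supremum, set

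$$V(f)=\mathrm E\sup_{u\in\mathcal S}\{\sqrt q\,\langle u,Gu\rangle+S\rho(u)+B(u)+f(u)\}.$$

**Theorem 1.** *Under Conditions 1–3, uniformly in $f$,*

$$\mathrm E\Big|\sup_{u\in\mathcal S}\{W(u)+f(u)\}-2q-V(f)\Big|\le C\epsilon(S+A)+o(\sqrt{dq}).$$

*The same holds for $\widetilde W$ if $B(u)$ is deleted from $V(f)$.*

Thus mRRR performs projection pursuit on the design with index (2), and outcomes that are pure noise contribute fully to the index. The next result gives the cost.

**Theorem 2.** *Suppose Conditions 1–3 hold. The following limits are in probability.*

*(i) If $S/(\sqrt{dq}+A)\to\infty$, then $\rho(\hat u)\to1$.*

*(ii) Suppose that*

$$A/\sqrt{dq}\to\infty,\qquad B_{\max}\ge cA,\qquad m_4(u_*)=o(M),\tag{3}$$

*and that $S/B_{\max}\to\tau$. Then $\rho(\hat u)\to0$ if $\tau<1$, and $\rho(\hat u)\to1$ if $\tau>1$.*

*(iii) If $S/\sqrt{dq}\to s\in[0,\infty]$, then $\rho(\tilde u)\to(1-s^{-2})_+$. The same limit holds for $\hat u$ when $A=o(\sqrt{dq})$.*

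**Remark 1.** The last requirement in (3) says that the true factor is diffuse. It holds for most $u_*$ in every design with $d^2/n\to\infty$. Indeed, let $h'\ge d/n$ be the largest leverage of $\mathcal L$. Then $M\ge h'^2$, and a uniformly distributed $u_*$ has $\mathrm Em_4(u_*)\le3h'/d\le3nM/d^2$.

The requirement $B_{\max}\ge cA$ holds for every design if the average of the $\kappa_k$ is at most $-c$. This covers mixtures of Gaussian outcomes with a positive fraction of balanced binary outcomes, for which $\kappa_k=-2$.

**Example 1.** Take complete data from a one-way layout with an even number $d+1$ of groups, each of size $g=\lceil\ln^4d\rceil$, and let $q=d^2$. Let $u_*$ equal $n^{-1/2}$ on half of the groups and $-n^{-1/2}$ on the rest, with loadings of equal magnitude.

Here $M\le h=1/g$, and a centered, normalized group indicator has $m_3^2\sim m_4\sim1/g$. The quantity $5\gamma^2-3\kappa$ is positive for all Bernoulli, Poisson and gamma distributions. Hence (3) holds for any fixed mixture in which these types have positive share. The likelihood then needs $S$ of order $q/\ln^4q$, whereas least squares needs order $q^{3/4}$. For such designs, the strength required by [16] is optimal for the rank-one likelihood estimator up to logarithms.

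The bias can also ruin the prediction of outcomes that are easy to fit alone.

**Corollary 1.** *Suppose Conditions 1–3 and (3) hold with $v^*=0$. Append $q_0$ unit-variance Gaussian outcomes, sampled in the same way, with intervals $[-K,K]$ and a feasible mean matrix $\Theta_0=u_*v_0^\top$. Assume $q_0d=o(B_{\max})$ and $\pi\|v_0\|^2=\tau B_{\max}$ for a fixed $\tau\in(0,1)$. Then the joint rank-one mRRR fit satisfies*

$$\|\widehat\Theta_0-\Theta_0\|_F^2\ge\{1-o_P(1)\}\|\Theta_0\|_F^2.$$

*In contrast, separate linear regressions have squared error $o_P(\|\Theta_0\|_F^2)$, and the joint least squares direction has $\rho(\tilde u)\to1$ in probability.*

In Example 1, these assumptions hold with equal loadings and $q_0=\lceil CB_{\max}/n\rceil$.

For Gaussian designs we can also solve the crossover, in which $A$ and $\sqrt{dq}$ are comparable.

**Theorem 3.** *Let $X$ be $n\times d$ with independent standard normal entries, where $d^2/n\to\infty$. Let $u_*$ be the centered and normalized version of $Xa$ for a nonrandom $a\ne0$. Suppose Conditions 1–3 hold with probability tending to one, and*

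$$\frac{qd^3}{\pi^2n^4}\to\alpha<\infty,\qquad\frac1q\sum_k\kappa_k\to\bar\kappa,\qquad\frac S{\sqrt{dq}}\to s<\infty.$$

*Put $\eta=(-\bar\kappa)_+\sqrt\alpha/4$, and define $s_*\ge1$ by*

$$s_*+1/s_*=\Phi(\eta):=\max_{0\le x\le1}\{2\sqrt{1-x}+\eta x^2\}.$$

*Then, in probability, $\rho(\hat u)\to0$ if $s<s_*$, and $\rho(\hat u)\to1-s^{-2}$ if $s>s_*$. Moreover, $s_*=1$ if and only if $\eta\le27/16$.*

For balanced binary outcomes, mRRR therefore attains the spectral threshold exactly when $\alpha\le(27/8)^2$. Beyond this value the threshold rises and the transition becomes discontinuous. Count outcomes have positive excess kurtosis, so in this design they can cancel the effect of binary ones.

## 4. Degrees of freedom and computation

Following Efron [12], define the degrees of freedom as the covariance penalty

$$\mathrm{df}=\mathrm E\sum_{(i,k)\in\Omega}\hat\theta_{ik}(y_{ik}-\mathrm Ey_{ik}).$$

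The parameter count of the model is $2q+d-1$.

**Theorem 4.** *Suppose Conditions 1–3 hold, $v^*=0$ and every $\gamma_k=0$. With $R=\epsilon A+\sqrt{dq}$,*

$$\mathrm E|W(\hat u)-2q-B_{\max}|=O(R),\qquad \mathrm{df}=2q+2B_{\max}+O(R).$$

For balanced binary outcomes, $2B_{\max}=q(M+3/n)/\pi$. The degrees of freedom thus encode a $2\to4$ norm, which is hard to compute [4]. This leads to a reduction with a worst-case design and random noise, a setting used for sparse regression in [26].

**Theorem 5.** *Fix $K>0$ and $\delta\in(0,1/2)$. Consider complete Bernoulli outcomes with $I_k=[-K,K]$. Let the design have entries in $\{0,\pm1\}$ and centered, orthogonal columns of equal length. Suppose a randomized polynomial-time algorithm solves one of the following tasks with probability at least $2/3$, for every such design and every $q$, when the $y_{ik}$ are independent fair coin tosses:*

*(a) approximate $W(\hat u)$ to within $q^{1-\delta}$;*

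*(b) find a feasible $\Theta$ with $2\ell(\Theta)\ge2\ell(\widehat\Theta)-q^{1-\delta}$;*

*(c) approximate $\mathrm{df}$ to within $q^{1-\delta}$.*

*Then $\mathrm{NP}\subseteq\mathrm{BPP}$. For (a) and (b), the conclusion also holds without the interval constraints.*

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the descent guarantee of [16] therefore cannot be strengthened to polynomial-time global convergence for the rank-constrained criterion, even on data drawn from the model. Nor can there be a polynomial-time unbiased estimator of df with polynomially bounded variance, because averaging it over simulated data would solve (c).

## 5. Discussion

The statistical lower bounds concern the likelihood estimator. Least squares avoids them, and they do not contradict the total error bound in [16]. They require many more outcomes than predictors, which was not the case in the aging study analyzed there.

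Theorem 1 also identifies a correction. Taking $f=-B$ in the proof of Theorem 2(iii) shows that maximizing $W(u)-B(u)$ restores the spectral threshold whenever $\epsilon A=o(\sqrt{dq})$. This correction uses the true cumulants. We have not analyzed estimated cumulants, unknown dispersions or higher ranks.

## Appendix A. Proof of Theorem 1

Fix an outcome $k$. Replace $y_{ik}$ by $y_i=\{y_{ik}-b_k'(\beta_k^*)\}/\sigma_k$, and replace $\theta_{ik}$ by $x_i=\sigma_k(\theta_{ik}-\beta_k^*)$. The feasible interval now contains $[-c,c]$ and lies in $[-C,C]$. On it, the new cumulant function satisfies $c\le\psi''\le C$ and

$$\psi(a)=a^2/2+\gamma_ka^3/6+\kappa_ka^4/24+O(|a|^5),$$

with the corresponding expansions for its derivatives.

Let $\omega_i$ indicate that $y_i$ is observed, and put $P=\mathrm{diag}(\omega_i)$. The contribution of this outcome to (1) is $W_k(u)=2\ell_k(\hat x)$, where $\hat x$ maximizes

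$$\ell_k(x)=\sum_i\omega_i\{y_ix_i-\psi(x_i)\}$$

over feasible $x\in\mathrm{span}(\mathbf 1,u)$. The vector $t=P\hat x$ is unique by strict concavity. Set $D_k(u)=\langle y,t\rangle$ and $s_k=\pi\sigma_k^2v_k^{*2}$, and let $B_k(u)$ be the contribution of outcome $k$ to (2). We need two lemmas.

**Lemma A.1.** *Uniformly in $k$ and $u,u'\in\mathcal S$:*

*(a) $\mathrm Ee^{cW_k(u)}\le C$ and $0\le W_k\le2D_k\le CW_k$;*

*(b) $\mathrm EW_k(u)=2+s_k\rho(u)+B_k(u)+O\{\epsilon(s_k+M/\pi)\}$;*

*(c) $\mathrm{cov}\{W_k(u),W_k(u')\}=2+2\langle u,u'\rangle^2+O(\epsilon)$;*

*(d) if $v_k^*=\gamma_k=0$, then $D_k(u)-W_k(u)$ has mean $B_k(u)+O(\epsilon M/\pi)$ and variance $O(\epsilon)$.*

*Parts (a)–(c) hold for least squares with $B_k=0$.*

**Proof.** Write $\mathrm E_0$ for expectation when $v_k^*=0$. Steps 1–3 use this law. Let $H$ be the orthogonal projection onto $P\,\mathrm{span}(\mathbf 1,u)$, and put

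$$z=Hy,\qquad Q=\|z\|^2,\qquad J=\sum_iH_{ii}^2.$$

*Step 1: tails.* Since $\ell_k(\hat x)\ge\ell_k(0)=0$,

$$c\|t\|^2\le\sum_i\psi(t_i)\le D_k=\langle z,t\rangle.$$

Hence $\|t\|\le C\sqrt Q$ and $0\le W_k\le2D_k\le CQ$. Strong convexity gives $2\psi(a/2)\le(1-c)\psi(a)$, so $W_k\ge2\ell_k(\hat x/2)\ge cD_k$.

Every $x\in\mathrm{span}(\mathbf 1,\mathcal L)$ satisfies $\|x\|_\infty^2\le h\|x\|^2$. Let $\mathcal A$ be the event that

$$\big|\pi^{-1}\|Px\|^2-\|x\|^2\big|\le\epsilon\|x\|^2\quad\text{for all }x\in\mathrm{span}(\mathbf 1,u,u',u_*).\tag{A.1}$$

Apply Bernstein's inequality to the Gram matrix of an orthonormal basis of this span. It gives $\Pr(\mathcal A^c)\le Ce^{-c\epsilon^2\pi/h}\le Ce^{-c/\epsilon}$. On $\mathcal A$,

$$\|x\|_\infty^2\le2\epsilon^3\|Px\|^2\ \text{ for }x\in\mathrm{span}(\mathbf 1,u),\qquad\max_iH_{ii}\le2\epsilon^3.\tag{A.2}$$

The $y_i$ are standardized and sub-exponential, so each moment of $Q$ is bounded given any $P$. On $\mathcal A$, Bernstein's inequality also gives $\Pr_0(Q>a\mid P)\le4e^{-ca}$ for $a\le1/\epsilon$. Thus the event $\mathcal E=\mathcal A\cap\{Q\le1/\epsilon\}$ fails with probability at most $Ce^{-c/\epsilon}$, which is smaller than every fixed power of $\epsilon/n$. We may therefore insert or remove the indicators of $\mathcal A$ and $\mathcal E$ when averaging variables bounded by $n^C(1+Q)^C$.

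The feasible set is two-dimensional, so it has a $1/n$-net in the supremum norm with at most $Cn^2$ points. Moving to the net changes $\ell_k$ by at most $C+n^{-1}\sum_i|y_i|$. For small $c$, each net point satisfies $\mathrm E_0e^{c\ell_k(x)}\le1$; this is also true of the least squares criterion. Cauchy–Schwarz gives $\mathrm E_0e^{cW_k}\le Cn$. Apply Cauchy–Schwarz once more on $\mathcal E^c$, and use $W_k\le CQ$ on $\mathcal E$. This gives $\mathrm E_0e^{cW_k}\le C$ for a smaller $c$.

*Step 2: expansion.* On $\mathcal E$, (A.2) gives $\|\hat x\|_\infty+\|z\|_\infty\le C\epsilon$. The constraints are inactive, and the score equation is $z=H\psi'(t)$. For least squares, this gives $W_k=Q$.

For the likelihood, take powers of vectors entrywise and put $\Delta=\sqrt J\,Q$. Any $x$ in the range of $H$ satisfies $x_i^2\le H_{ii}\|x\|^2$, so $\|z^2\|+\|t^2\|\le C\Delta$. The score equation now gives, in turn,

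$$\|t-z\|\le C\Delta,\qquad\|t^2-z^2\|\le C\epsilon\Delta,\qquad\Big\|t-z+\frac{\gamma_k}2Hz^2\Big\|\le C\epsilon\Delta.$$

Consequently, up to errors $O(\epsilon\Delta^2)$,

$$\|t-z\|^2=\frac{\gamma_k^2}4\|Hz^2\|^2,\qquad\sum t_i^3=\sum z_i^3-\frac{3\gamma_k}2\|Hz^2\|^2,\qquad\sum t_i^4=\sum z_i^4.$$

Also $\sum|t_i|^5=O(\epsilon\Delta^2)$. Substituting in $W_k=Q-\|t-z\|^2+\sum\{t_i^2-2\psi(t_i)\}$, we obtain

$$W_k-Q=-\frac{\gamma_k}3\sum z_i^3+\frac{\gamma_k^2}4\|Hz^2\|^2-\frac{\kappa_k}{12}\sum z_i^4+O(\epsilon JQ^2).\tag{A.3}$$

The score equation also gives $D_k-W_k=\sum\{2\psi(t_i)-t_i\psi'(t_i)\}$. If $\gamma_k=0$, this has the same expansion (A.3).

*Step 3: null moments.* Given $P$, we have $\mathrm E_0z_i^3=\gamma_k\sum_jH_{ij}^3$ and

$$\mathrm E_0z_i^2z_j^2=H_{ii}H_{jj}+2H_{ij}^2+\kappa_k\sum_lH_{il}^2H_{jl}^2.$$

On $\mathcal A$, the last term contributes at most $C\sum_{i,l}H_{il}^4\le C\epsilon^3J$ to the mean of (A.3). The polynomial in (A.3) therefore has conditional mean

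$$\frac{\gamma_k^2}6\sum_{i,j}H_{ij}^3+\frac{\gamma_k^2}4\sum_{i,j}H_{ii}H_{ij}H_{jj}-\frac{\kappa_k}4J+O(\epsilon J).\tag{A.4}$$

To average over $P$, put $a_i=(n^{-1/2},u_i)$. On $\mathcal A$,

$$H_{ij}=\pi^{-1}\omega_i\omega_j\{\langle a_i,a_j\rangle+O(\epsilon\|a_i\|\|a_j\|)\}.$$

Because $\sum u_i=0$ and $\sum u_i^2=1$,

$$\sum_{i,j}\langle a_i,a_j\rangle^3=\sum_{i,j}\|a_i\|^2\langle a_i,a_j\rangle\|a_j\|^2=m_3^2+\frac4n,\qquad\sum_i\|a_i\|^4=m_4+\frac3n.$$

Moreover, $(\sum\|a_i\|^3)^2\le8M$ and $\sum\|a_i\|^6\le4hM$. We have $\mathrm E\omega_i\omega_j=\pi^2$ for $i\ne j$, and the diagonal terms of the double sums contribute $O(hM/\pi^2)=O(\epsilon M/\pi)$. It follows that

$$\mathrm E_0(W_k-Q)=B_k(u)+O(\epsilon M/\pi),\qquad\mathrm E_0(W_k-Q)^2\le CM/\pi\le C\epsilon^3.\tag{A.5}$$

The second bound uses $|W_k-Q|\le C(\sqrt J\,Q^{3/2}+JQ^2)$ on $\mathcal E$. The same calculation proves (d).

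Let $H'$ and $Q'$ correspond to $u'$. On $\mathcal A$, both $Q$ and $Q'$ have conditional mean 2. By (A.1) and (A.2), their conditional covariance is

$$2\,\mathrm{tr}(HH')+\kappa_k\sum_iH_{ii}H'_{ii}=2+2\langle u,u'\rangle^2+O(\epsilon).$$

Together with (A.5), this proves (b) and (c) when $v_k^*=0$.

*Step 4: adding the signal.* The true standardized parameter is $\pm t^*$, where $t^*=\sigma_k|v_k^*|u_*$. Here $\pi\|t^*\|^2=s_k\le C\epsilon^2$ and $\|t^*\|_\infty^2\le\epsilon^3s_k$. Let $L_\pm$ be the likelihood ratios of the observed column against the null. For signs $a$ and $b$,

$$\mathrm E_0L_aL_b=\prod_i\big[1+\pi\{e^{\psi((a+b)t_i^*)-\psi(at_i^*)-\psi(bt_i^*)}-1\}\big]=1+ab\,s_k+O(\epsilon^2s_k).$$

The mixture $(L_++L_-)/2$ thus has variance $O(\epsilon^2s_k)$. Every function $F$ of the observed column therefore satisfies

$$|\mathrm EF-\mathrm E_0F|\le C\epsilon(s_k\mathrm E_0F^2)^{1/2}.$$

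This transfers (a) and (c). By (A.5), it also shows that the mean of $W_k-Q$ changes by at most $C\epsilon(s_k+M/\pi)$.

Finally, given $P$ and the sign, $Q$ has mean

$$\sum_iH_{ii}\psi''(\pm t_i^*)+\|H\psi'(\pm t^*)\|^2.$$

On $\mathcal A$, the first term averages over the sign to $2+O(\epsilon^3s_k)$. The second equals $s_k\{\rho(u)+O(\epsilon)\}$ by (A.1). This proves (b). □

The next lemma uses Lindeberg's method with a smoothed maximum [8,10]. As in [17], we expand around a leave-one-out measure, so only pointwise moment bounds are needed.

**Lemma A.2.** *Let $T$ be a set with $\ln|T|\le Cd\ln(nq)$. Let $\xi_1,\dots,\xi_q$ be independent centered vectors in $\mathbb R^T$ with $\mathrm Ee^{c|\xi_k(u)|}\le C$. Let $g$ be a centered Gaussian vector whose covariance differs entrywise from that of each $\xi_k$ by $O(\epsilon)$. Under Condition 3, uniformly in nonrandom $m\in\mathbb R^T$,*

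$$\mathrm E\Big|\max_T\Big(m+\sum_k\xi_k\Big)-\mathrm E\max_T(m+\sqrt q\,g)\Big|=o(\sqrt{dq}).$$

**Proof.** For small $\lambda>0$, put $F(x)=\lambda^{-1}\ln\sum_ue^{\lambda x(u)}$. This differs from $\max x$ by at most $\lambda^{-1}\ln|T|$. For fixed $x$, let $[\,\cdot\,]$ denote averaging over $T$ with weights proportional to $e^{\lambda x(u)}$. Taylor's formula gives

$$F(x+\xi)-F(x)=\lambda^{-1}\ln[e^{\lambda\xi}]=[\xi]+\frac\lambda2\big([\xi^2]-[\xi]^2\big)+\lambda^2r,$$

where $|r|\le C[|\xi|^3e^{\lambda|\xi|}]\,[e^{\lambda|\xi|}]$. By Cauchy–Schwarz and Jensen, $\mathrm E|r|\le C$ for $\xi=\xi_k$ and for $\xi=g$. Replacing the $\xi_k$ one at a time by independent copies of $g$ therefore changes $\mathrm EF(m+\sum\xi_k)$ by at most $Cq(\lambda\epsilon+\lambda^2)$.

The same increment is bounded in absolute value by $[|\xi|e^{\lambda|\xi|}]$, which has bounded second moment. The Efron–Stein inequality gives $\mathrm{var}\,F(m+\sum\xi_k)\le Cq$. The expectation in the lemma is thus at most

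$$C\{d\ln(nq)/\lambda+q\lambda\epsilon+q\lambda^2+\sqrt q\}.$$

Choose $\lambda=\{d\ln(nq)/(q\epsilon)\}^{1/2}$, which is $o(\epsilon)$. The bound becomes $C\{\sqrt{\epsilon\ln(nq)}+d^{-1/2}\}\sqrt{dq}$. □

**Proof of Theorem 1.** Suppose $\|u-u'\|\le\zeta:=(nq)^{-10}$. If $a\mathbf 1+bu$ is feasible, then $|b|\le C\sqrt n$. The vector $(a\mathbf 1+bu')/(1+C\sqrt n\zeta)$ is then feasible, and it lies within $C\sqrt n\zeta$ of the original in the supremum norm. Hence

$$|W_k(u)-W_k(u')|\le\zeta_k:=C\sqrt n\,\zeta\sum_i(1+|y_i|).\tag{A.6}$$

In particular, the transported maximizer is within $C\zeta_k$ of optimal at $u'$. Strong concavity then gives

$$|D_k(u)-D_k(u')|\le C(\zeta_k+\|y\|\sqrt{\zeta_k}).\tag{A.7}$$

Summed over $k$, both bounds have expectation $o(1)$.

Partition $\mathcal S$ into at most $e^{Cd\ln(nq)}$ cells of diameter at most $\zeta$. From each cell on which $f\not\equiv-\infty$, choose a point where $f$ is within 1 of its supremum on that cell. Restricting either supremum in the theorem to these points changes it by $O(1)$ in mean.

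Apply Lemma A.2 with $\xi_k=W_k-\mathrm EW_k$ and $g(u)=\sqrt2g_0+\langle u,Gu\rangle$, where $g_0$ is an independent standard normal variable. Its hypotheses follow from Lemma A.1(a) and (c), and $g_0$ drops out of the expected maximum. By Lemma A.1(b),

$$\mathrm EW(u)=2q+S\rho(u)+B(u)+O\{\epsilon(S+A)\}.$$

This proves the theorem. The argument for $\widetilde W$ is identical. □

## Appendix B. Proofs of the recovery thresholds

For $\mathcal U\subset\mathcal S$, write $V(\mathcal U)$ for $V(f)$ with $f=0$ on $\mathcal U$ and $f=-\infty$ elsewhere. By Markov's inequality, $\Pr(\hat u\in\mathcal U)\to0$ whenever $V(\mathcal S)-V(\mathcal U)$ is of larger order than the error in Theorem 1.

We use two Gaussian facts. Let $g$ be standard normal on $\mathcal L$. Since $4-4\langle u,u'\rangle^2\le4\|u-u'\|^2$, the Sudakov–Fernique inequality for processes with equal means [1] gives

$$\mathrm E\sup_{\mathcal U}\{\langle u,Gu\rangle+f(u)\}\le\mathrm E\sup_{\mathcal U}\{2\langle g,u\rangle+f(u)\}.\tag{B.1}$$

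In particular,

$$0\le V(\mathcal U)-\sup_{\mathcal U}(S\rho+B)\le2\sqrt{dq}.\tag{B.2}$$

Second, for a unit vector $e$ and fixed $s\ge0$, the largest eigenvalue of $G/\sqrt d+see^\top$ converges to

$$\varphi(s)=\max_{0\le\rho\le1}\{2\sqrt{1-\rho}+s\rho\}=\begin{cases}2,&s\le1,\\ s+1/s,&s>1;\end{cases}\tag{B.3}$$

see [5]. By Gaussian concentration, the convergence also holds in mean. The unique maximizer in (B.3) is $(1-s^{-2})_+$.

**Proof of Theorem 2.** Part (i) follows from (B.2) and $|B|\le CA$.

For (ii), write $u=\pm\sqrt\rho\,u_*+\sqrt{1-\rho}\,w$, where $w\in\mathcal S$ is orthogonal to $u_*$. We have $1/n\le m_4(u_*)=o(M)$. Hölder's inequality gives $|\sum u_{*i}x_ix_i'|\le\|u_*\|_4M^{1/4}=o(\sqrt M)$ for all $x,x'\in\mathcal S$. Hence, uniformly in $u$,

$$m_3(u)=(1-\rho)^{3/2}m_3(w)+o(\sqrt M),\qquad m_4(u)=(1-\rho)^2m_4(w)+o(M).$$

The coefficient of $m_3^2$ in (2) is nonnegative, so

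$$B(u)\le(1-\rho)^2B(w)+o(A)\le\{1-\rho+o(1)\}B_{\max}.\tag{B.4}$$

Thus $S\rho+B\le\{\tau\rho+1-\rho+o(1)\}B_{\max}$. Evaluation at $u_*$ and at a maximizer of $B$ shows that the maximum of $S\rho+B$ is at least $\{\max(\tau,1)-o(1)\}B_{\max}$. For any fixed $\delta>0$, apply (B.2) to $\{\rho\ge\delta\}$ if $\tau<1$, and to $\{\rho\le1-\delta\}$ if $\tau>1$. This proves (ii).

In (iii), the index is absent or is $o(\sqrt{dq})$. The case $s=\infty$ follows from (B.2). For finite $s$, (B.3) gives $V(\mathcal S)/\sqrt{dq}\to\varphi(s)$. Also

$$\langle g,u\rangle\le\|g\|\sqrt{1-\rho(u)}+|\langle g,u_*\rangle|.$$

By (B.1), if $\rho$ stays away from $(1-s^{-2})_+$ on $\mathcal U$, then $\limsup V(\mathcal U)/\sqrt{dq}<\varphi(s)$. □

**Proof of Corollary 1.** By the matrix Chernoff inequality [23], (A.1) holds on all of $\mathrm{span}(\mathbf 1,\mathcal L)$ for every appended outcome, except with probability $2q_0(d+1)e^{-c/\epsilon}=o(1)$.

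Project the noise of each appended outcome onto its full observed design. The total squared norm is then $\chi^2_{q_0(d+1)}=o_P(B_{\max})$. It follows that separate regressions have squared error $o_P(B_{\max}/\pi)=o_P(\|\Theta_0\|_F^2)$. It also follows that, uniformly in $u$, the appended outcomes add between 0 and $\{\tau\rho(u)+o_P(1)\}B_{\max}$ to the profile criterion.

Apply Theorem 1 to the original outcomes with $f=\tau B_{\max}\rho$ on $\{\rho\ge\delta\}$ and $f=-\infty$ elsewhere. By (B.4), the joint criterion on this set is at most

$$2q+\{1-(1-\tau)\delta+o_P(1)\}B_{\max}.$$

Its overall maximum is at least $2q+\{1-o_P(1)\}B_{\max}$, so $\rho(\hat u)\to0$. The columns of $\widehat\Theta_0$ lie in $\mathrm{span}(\mathbf 1,\hat u)$. Their squared error is therefore at least $\{1-\rho(\hat u)\}\|\Theta_0\|_F^2$.

For least squares, the original outcomes contribute $2q+o_P(B_{\max})$ both at $u_*$ and at their maximum. At $u_*$, the feasible choice $\Theta_0$ adds $\{\tau+o_P(1)\}B_{\max}$. The upper bound for the appended outcomes then forces $\rho(\tilde u)\to1$. □

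**Proof of Theorem 3.** Condition 3 implies $d/n\to0$. The centered design therefore has smallest singular value $\{1-o_P(1)\}\sqrt n$. A submatrix with $j$ rows has norm above $\sqrt d+\sqrt j+a$ with probability at most $e^{-a^2/2}$ [24]. Centering adds at most $\sqrt j$ times the norm of the mean row, and that norm is $O_P(\sqrt{d/n})$. A union bound shows that, with probability tending to one,

$$\sup_{u\in\mathcal S}\|u_I\|\le\frac{1+o(1)}{\sqrt n}\Big\{\sqrt d+C\sqrt{|I|\ln(en/|I|)}\Big\}\tag{B.5}$$

for every nonempty set $I$ of subjects. Also $m_4(u_*)\le C/n$ with probability tending to one. We condition on such a design.

By (B.5), the $i$th largest squared coordinate of any $u\in\mathcal S$ is at most $Cn^{-1}\{d/i+\ln(en/i)\}$. Summing these bounds gives $M=O(d^2/n^2)$ and

$$m_3(u)^2\le C(d^3/n^3+1/n)=o(d^2/n^2).$$

Thus $A=O(\sqrt{dq})$ and, uniformly in $u$,

$$B(u)/\sqrt{dq}=-\frac{\bar\kappa\sqrt\alpha}4\,(n/d)^2m_4(u)+o(1).\tag{B.6}$$

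*Upper bound.* Let $I$ index the $j=\lceil\ln n\rceil$ largest coordinates of $u$ in absolute value. The remaining coordinates contribute at most $Cn^{-2}(d^2/j+n)=o(d^2/n^2)$ to $m_4(u)$.

Let $\Pi_I$ project onto the span of $u_*$ and the projections on $\mathcal L$ of the coordinate vectors indexed by $I$. Write $\Pi_Iu=\pm\sqrt\rho\,u_*+w$ with $w\perp u_*$, and put $x=\|w\|^2\le1-\rho$. Since $u_I=(\Pi_Iu)_I$, we have $\|u_I\|_4\le\|u_*\|_4+\|w_I\|$. By (B.5),

$$(n/d)^2m_4(u)\le x^2+o(1).$$

In addition,

$$\langle g,u\rangle\le\|g\|\sqrt{1-\rho-x}+\max_{|I|=j}\|\Pi_Ig\|,$$

and the last term has mean $O(\sqrt{j\ln n})=o(\sqrt d)$. For a fixed closed set $\mathcal R\subset[0,1]$, (B.1) and (B.6) now give

$$\frac{V(\{\rho\in\mathcal R\})}{\sqrt{dq}}\le\max_{\rho\in\mathcal R,\ 0\le x\le1-\rho}\{2\sqrt{1-\rho-x}+s\rho+\eta x^2\}+o(1).\tag{B.7}$$

*Lower bound.* By rotational invariance, the leading eigenvector of $G/\sqrt d+su_*u_*^\top$ is a combination of $u_*$ and a uniformly distributed unit vector $w\in\mathcal L$ orthogonal to $u_*$. We have $\mathrm Em_4(w)\le3h/d\le C/n$, so (B.6) is $o(1)$ in mean at this eigenvector. Hence $V(\mathcal S)/\sqrt{dq}\ge\varphi(s)-o(1)$.

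Next, some subject has leverage at least $d/n$ in $\mathcal L$. Let $e$ be the normalized projection of its coordinate vector. For any $x\in[0,1]$,

$$(n/d)^2m_4(u)\ge\langle u,e\rangle^4\ge2x\langle u,e\rangle^2-x^2.$$

If $\eta>0$, then (B.3) gives

$$\liminf V(\mathcal S)/\sqrt{dq}\ge\varphi(2\eta x)-\eta x^2\ge2\sqrt{1-x}+\eta x^2.$$

Since $\Phi(0)=2\le\varphi(s)$, in all cases $\liminf V(\mathcal S)/\sqrt{dq}\ge\max\{\varphi(s),\Phi(\eta)\}$.

*Comparison.* For $\eta>0$ and fixed $\rho+x$, the objective in (B.7) is strictly convex in $x$. Every maximizer over the whole triangle therefore has $\rho=0$ or $x=0$. For $\eta=0$, every maximizer has $x=0$. The maximum is thus $\max\{\varphi(s),\Phi(\eta)\}$, which matches the lower bound.

If $s<s_*$, all maximizers have $\rho=0$. If $s>s_*$, the only maximizer is $(\rho,x)=(1-s^{-2},0)$. Compactness and (B.7) give the stated limits.

Finally, put $a=\sqrt{1-x}$. Then $\Phi(\eta)>2$ exactly when $\eta(1-a)(1+a)^2>2$ for some $a\in[0,1)$. The maximum of $(1-a)(1+a)^2$ is $32/27$, which gives the constant $27/16$. □

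## Appendix C. Details on degrees of freedom and computation

**Proof of Theorem 4.** The first assertion follows from Theorem 1 and (B.2). Taking $f=-B$ in Theorem 1 gives $\mathrm E\sup_u\{W(u)-B(u)\}\le2q+O(R)$. Together these imply $\mathrm EB(\hat u)=B_{\max}+O(R)$.

Put $D=\sum_kD_k$, so that $\mathrm{df}=\mathrm ED(\hat u)$. Apply Lemma A.2 with $g=0$ to the centered versions of $\pm(D_k-W_k)$ on a net. By Lemma A.1(a), Lemma A.1(d), (A.6) and (A.7),

$$\mathrm E\sup_u|D(u)-W(u)-B(u)|=O(R).$$

Hence $\mathrm{df}=\mathrm EW(\hat u)+\mathrm EB(\hat u)+O(R)=2q+2B_{\max}+O(R)$. □

**Proof of Theorem 5.** We recover the clique number $\nu$ of a graph with $d$ vertices and edge set $E$, for large $d$.

One can construct in polynomial time a list of $m_0=O(d^2)$ vectors in $\{\pm1\}^d$ such that a uniformly chosen vector has four-wise independent fair coordinates [2]. Choose a multiple $m$ of $m_0$ in $[d^{15},2d^{15}]$. With $e_j$ denoting the coordinate vectors of $\mathbb R^d$, give $X$ the following rows:

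- for each edge $\{j,l\}$, $m$ copies of each of the four vectors $\pm e_j\pm e_l$;
- for each nonedge $\{j,l\}$, $2m$ copies of each of $\pm e_j$ and $\pm e_l$;
- enough copies of the sign list to make $2(d-1)m$ further rows.

The columns are centered and $X^\top X=6(d-1)mI$. For a unit vector $w$, the first two kinds of rows contribute

$$4(d-1)m\sum_jw_j^4+24m\sum_{\{j,l\}\in E}w_j^2w_l^2$$

to $\|Xw\|_4^4$. The third kind contributes $2(d-1)m(3-2\sum_jw_j^4)$, so the terms in $\sum_j w_j^4$ cancel. By the Motzkin–Straus theorem [18], the maximum of $\sum_Ew_j^2w_l^2$ is $(1-1/\nu)/2$. Therefore

$$M=\frac{d+1-2/\nu}{6(d-1)^2m},\qquad B_{\max}=\frac q2\Big(M+\frac3n\Big).$$

The values of $B_{\max}$ given by this formula for different $\nu\le d$ differ by at least $q/(6d^4m)$.

Take $\epsilon=d^{-5}$ and $q=d^{\lceil20/\delta\rceil}$, and generate the outcomes by fair coin tosses. The instance has polynomial size. Since

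$$h\le\frac1n+\frac d{6(d-1)m}\le\frac1m\le\epsilon^3,$$

Conditions 1–3 hold with $\pi=1$. Moreover,

$$\epsilon A\le\frac q{d^5m},\qquad\sqrt{dq}\le qd^{-20},\qquad q^{1-\delta}\le qd^{-20}.$$

All three are $o\{q/(d^4m)\}$. By Theorem 4, an answer to (a) or (c) determines $\nu$ with probability at least $2/3-o(1)$. The same is true for (b), after evaluating the likelihood of the returned matrix to accuracy 1. Repetition and a majority vote put the clique problem in BPP.

It remains to remove the interval constraints. For every $u$, the statistic $Q$ is at most the squared norm of the projection of $y$ onto the columns of $(\mathbf 1,X)$. By Hoeffding's inequality, this is at most $d^5=1/\epsilon$ for all $q$ outcomes with probability tending to one. On that event, Step 2 of Lemma A.1 shows that the constraints are inactive for every outcome and every $u$. By concavity at fixed $u$, the constrained and unconstrained profile likelihoods coincide. □
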